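# Asymptotic Optimality of Jackknife Model Averaging with Matching by a Projection Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the jackknife model averaging estimator of conditional average treatment effects of Shi, Zhang and Zhong is asymptotically optimal. The proof consists of one projection inequality, the triangle inequality and Markov's inequality. It needs only second moments of the errors and allows more candidate models.

**Keywords:** Convex aggregation; Jackknife; Matching; Oracle inequality; Treatment effects

## 1. Introduction

The usual justification for a model averaging method is that its weights are asymptotically as good as the best infeasible ones. Li (1987) proved optimality of this kind for model selection. Hansen (2007) and Wan et al. (2010) carried it over to Mallows averaging, and Hansen and Racine (2012) and Zhang et al. (2013) to jackknife averaging. Zhang (2021) weakened the conditions for least squares averaging, and Peng (2025) obtained finite-sample risk bounds. For conditional average treatment effects (CATE), Rolling and Yang (2014) compared models on matched pairs, and Zhao et al. (2024) proved optimality of an averaging estimator under homoscedasticity. Shi et al. (2023) combined matching with the jackknife and proved optimality under heteroscedasticity. Their proof, the only one we know for this estimator, builds on Li (1987) and Wan et al. (2010). In that approach the criterion is expanded into linear and quadratic forms in the errors, and each is bounded uniformly in the weights, typically by the moment inequalities of Whittle (1960).

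In this paper, we prove the optimality theorem of Shi et al. (2023) without such an expansion. The jackknife fits lie close to a subspace of small dimension, so the choice of weights is affected mainly by the component of the noise in that subspace. Our lemma to this effect adapts the standard argument for least squares on a convex set (see Bellec 2018). Projecting the noise onto the span of the candidates is familiar from aggregation (Nemirovski 2000; Tsybakov 2003). In model averaging, Zhang (2021) used a similar device for the bias terms, and we recall its use with the span of all regressors in Zhang et al. (2013). The simplification here has two sources. The candidates need only lie *near* the subspace, which absorbs their dependence on the noise. Losses are then compared with risks on the square-root scale, where the triangle inequality suffices.

One limitation should be stated. Shi et al. (2023) place their conditions (3.1)–(3.4) in a supplement that we could not consult, and the article displays only the rate condition. We keep their estimator, weight set, rate condition and conclusion. We state our other conditions in full and relate them to the two customary kinds of design assumption. We cannot certify that they are implied by the conditions in that supplement.

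Section 2 describes the estimator and states the results. All proofs are in Section 3, where Section 3.1 alone proves the main theorem.

## 2. Methodology

### 2.1. Model Framework

We observe $n$ independent units with covariates $\mathbf u_i\in\mathbb R^p$, an unconfounded treatment $T_i\in\{t,c\}$, and response
$$
Y_i=f_{T_i}(\mathbf u_i)+e_i,\qquad \mathrm E(e_i\mid \mathbf u_i,T_i)=0,\qquad \mathrm E(e_i^2\mid \mathbf u_i,T_i)=\sigma_i^2 .
$$
The CATE is $\Delta(\mathbf u)=f_t(\mathbf u)-f_c(\mathbf u)$.

Candidate $k\in\{1,\dots,K\}$ uses a subvector $\mathbf u^k$ of length $p_k$. Least squares in the treated and control arms gives $\hat{\boldsymbol\beta}^k$ and $\hat{\boldsymbol\gamma}^k$, and $\hat\Delta^k(\mathbf u)=\mathbf u^{k\prime}(\hat{\boldsymbol\beta}^k-\hat{\boldsymbol\gamma}^k)$. All Gram matrices that occur are assumed invertible. The candidates are averaged with weights in
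$$
Q_n=\Big\{\mathbf w\in[0,1]^K:\sum_k w_k=1\Big\}.
$$
Both $K$ and $p$ may grow with $n$. We take $p\le n$. This loses nothing in Theorem 1, where $p$ may be read as $\max_k p_k$.

### 2.2. Weights Choice Criterion

The covariate space is cut into cells of side $h$. One treated and one control unit are drawn, without looking at the responses, from each cell containing both. This gives $M\le n/2$ disjoint pairs $(\mathbf u_m^t,Y_m^t)$, $(\mathbf u_m^c,Y_m^c)$.

Let $\boldsymbol\Delta$, $\hat{\boldsymbol\Delta}^k$ and $\tilde{\mathbf Y}$ be the vectors in $\mathbb R^M$ with entries $\Delta(\mathbf u_m^t)$, $\hat\Delta^k(\mathbf u_m^t)$ and $Y_m^t-Y_m^c$. Then
$$
\boldsymbol\varepsilon:=\tilde{\mathbf Y}-\boldsymbol\Delta=\mathbf b+\boldsymbol\eta,\qquad b_m=f_c(\mathbf u_m^t)-f_c(\mathbf u_m^c),\qquad \eta_m=e_m^t-e_m^c .
$$

The jackknife vector $\tilde{\boldsymbol\Delta}^k$ is defined like $\hat{\boldsymbol\Delta}^k$, but its $m$-th entry is computed without the $m$-th pair. Everything below also holds if only the treated member is deleted. Put $\hat{\boldsymbol\Delta}(\mathbf w)=\sum_k w_k\hat{\boldsymbol\Delta}^k$ and $\tilde{\boldsymbol\Delta}(\mathbf w)=\sum_k w_k\tilde{\boldsymbol\Delta}^k$. The selected weight vector $\hat{\mathbf w}$ is any minimizer over $Q_n$ of
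$$
\mathrm{CV}(\mathbf w)=\|\tilde{\boldsymbol\Delta}(\mathbf w)-\tilde{\mathbf Y}\|^2 .
$$

### 2.3. Asymptotic Properties

From now on, $\mathrm E$ denotes expectation given the *design*, meaning the covariates, the treatments and the matching. Limits are in probability as $n\to\infty$. Define
$$
L_n(\mathbf w)=\|\hat{\boldsymbol\Delta}(\mathbf w)-\boldsymbol\Delta\|^2,\qquad \tilde L_n(\mathbf w)=\|\tilde{\boldsymbol\Delta}(\mathbf w)-\boldsymbol\Delta\|^2,
$$
and let $R_n=\mathrm E L_n$, $\tilde R_n=\mathrm E\tilde L_n$ and $\tilde\xi_n=\inf_{Q_n}\tilde R_n$. Let $v_n$ be the largest of the $2K$ total variances
$$
\mathrm E\|\hat{\boldsymbol\Delta}^k-\mathrm E\hat{\boldsymbol\Delta}^k\|^2,\qquad \mathrm E\|\tilde{\boldsymbol\Delta}^k-\mathrm E\tilde{\boldsymbol\Delta}^k\|^2 .
$$

**Condition 1.** $\max_i\sigma_i^2\le\sigma^2$ for a constant $\sigma^2$.

**Condition 2.** $v_n=O_p(p)$.

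**Condition 3.** $\sup_{Q_n}|\tilde R_n/R_n-1|\to0$.

**Condition 4.** $\|\mathbf b\|^2/\tilde\xi_n\to0$.

**Condition 5.** $Kp^{1/2}n^{1/2}/\tilde\xi_n\to0$.

**Theorem 1 (Asymptotic Optimality).** *Under Conditions 1–5,*
$$
\frac{L_n(\hat{\mathbf w})}{\inf_{\mathbf w\in Q_n}L_n(\mathbf w)}\to1. \tag{1}
$$
*Condition 5 may be replaced by the weaker requirement*
$$
\{Kp+(Kpn)^{1/2}\}/\tilde\xi_n\to0. \tag{2}
$$

Condition 5 is the rate displayed by Shi et al. (2023). By Condition 3, it does not matter whether $\tilde\xi_n$ is defined from $\tilde R_n$ or from $R_n$. If $\tilde\xi_n$ has order $n^{1-\delta}$ with $0\le\delta<1/2$, Condition 5 asks for $K^2p=o(n^{1-2\delta})$, whereas (2) asks only for $Kp=o(n^{1-2\delta})$.

Condition 4 says that the matching bias is negligible. If the cells partition $[0,1]^p$ and $f_c$ is $\Lambda$-Lipschitz, then $M\le h^{-p}$ and
$$
\|\mathbf b\|^2\le\Lambda^2pMh^2\le\Lambda^2pM^{1-2/p}.
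$$
In that case Condition 4 follows from Condition 5 for fixed $p\le4$. It also holds for any fixed $p$ when $\tilde\xi_n$ has the order of $M\to\infty$.

Condition 3 is the link between the two risks used by Hansen and Racine (2012). Condition 2 says that a fit with at most $2p$ coefficients has total variance of order $p$. To relate these to the design, write $\hat{\boldsymbol\Delta}^k=P_k\mathbf Y$ and $\tilde{\boldsymbol\Delta}^k=\tilde P_k\mathbf Y$, where $\mathbf Y=(Y_1,\dots,Y_n)'$. Let $S_{k,a}$ be the Gram matrix of model $k$ in arm $a$. Let $\lambda_n$ be the maximum of $\mathbf u_i^{k\prime}S_{k,a}^{-1}\mathbf u_i^k$ over all models, both arms and all matched units. The two customary kinds of assumption are as follows.

**Condition S (spectral norms).** $\max_k(\|P_k\|+\|\tilde P_k\|)=O_p(1)$.

**Condition L (leverages).** $\lambda_n=O_p(p/n)$, $p=o(n)$ and $\|\mathrm E\mathbf Y\|^2=O_p(n)$.

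For covariates in $[0,1]^p$, the bound on $\lambda_n$ holds whenever the eigenvalues of all $S_{k,a}/n$ stay away from zero.

**Proposition 1 (Sufficient conditions).** *Assume Condition 1.*

*(a) Condition S implies Condition 2.*

*(b) Condition L and (2) imply Conditions 2 and 3.*

Under Condition L, a different choice of subspace in the same argument removes $K$ altogether.

**Theorem 2 (Arbitrarily many candidates).** *Under Conditions 1 and L,*
$$
L_n^{1/2}(\hat{\mathbf w})\le\inf_{Q_n}L_n^{1/2}+O_p(\|\mathbf b\|+p^{1/2}).
$$
*Hence (1) holds whenever $(\|\mathbf b\|^2+p)/\inf_{Q_n}L_n\to0$.*

In particular, Theorem 2 covers averaging over all subsets of the covariates.

## 3. Proofs

### 3.1. Proof of Theorem 1

**Lemma 1.** *Let $\Pi$ be the orthogonal projection onto a subspace $V\subseteq\mathbb R^M$, and let $d=\max_k\|(I-\Pi)\tilde{\boldsymbol\Delta}^k\|$. Then*
$$
\tilde L_n(\hat{\mathbf w})\le\inf_{Q_n}\tilde L_n+\|\Pi\boldsymbol\varepsilon\|^2+4d\|\boldsymbol\varepsilon\| .
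$$

*Proof.* Fix $\mathbf w\in Q_n$ and put $\mathbf g=\tilde{\boldsymbol\Delta}(\hat{\mathbf w})-\tilde{\boldsymbol\Delta}(\mathbf w)$. The derivative of CV at $\hat{\mathbf w}$ in the direction of $\mathbf w$ is nonnegative, so $\langle\tilde{\boldsymbol\Delta}(\hat{\mathbf w})-\tilde{\mathbf Y},\mathbf g\rangle\le0$. Therefore
$$
\begin{aligned}
\tilde L_n(\hat{\mathbf w})-\tilde L_n(\mathbf w)
&=2\langle\tilde{\boldsymbol\Delta}(\hat{\mathbf w})-\boldsymbol\Delta,\mathbf g\rangle-\|\mathbf g\|^2\\
&\le 2\langle\boldsymbol\varepsilon,\mathbf g\rangle-\|\mathbf g\|^2\\
&=\{2\langle\Pi\boldsymbol\varepsilon,\mathbf g\rangle-\|\mathbf g\|^2\}+2\langle\boldsymbol\varepsilon,(I-\Pi)\mathbf g\rangle .
\end{aligned}
$$
The term in braces is at most $\|\Pi\boldsymbol\varepsilon\|^2$. Since $\mathbf g$ is a difference of two convex combinations of the $\tilde{\boldsymbol\Delta}^k$, we have $\|(I-\Pi)\mathbf g\|\le2d$. ∎

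The pairs are disjoint, so given the design $\boldsymbol\eta$ has mean zero and covariance at most $2\sigma^2I$. Hence, for every $V$ determined by the design, including $V=\mathbb R^M$,
$$
\mathrm E\|\Pi\boldsymbol\varepsilon\|^2\le\|\mathbf b\|^2+2\sigma^2\dim V. \tag{3}
$$

*Proof of Theorem 1.* Since $p\le n$, Condition 5 implies (2), so we assume only (2). Let $Z$ be the largest of the $2K$ norms $\|\hat{\boldsymbol\Delta}^k-\mathrm E\hat{\boldsymbol\Delta}^k\|$ and $\|\tilde{\boldsymbol\Delta}^k-\mathrm E\tilde{\boldsymbol\Delta}^k\|$. Bounding the maximum of their squares by the sum gives
$$
\mathrm EZ^2\le2Kv_n=O_p(Kp). \tag{4}
$$

*The selected weights nearly minimize $\tilde L_n$.* Apply Lemma 1 with $V$ spanned by $\mathrm E\tilde{\boldsymbol\Delta}^1,\dots,\mathrm E\tilde{\boldsymbol\Delta}^K$. Then $\dim V\le K$ and $d\le Z$. By (3), (4) and Markov's inequality,
$$
\tilde L_n(\hat{\mathbf w})-\inf_{Q_n}\tilde L_n
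=O_p\big\{\|\mathbf b\|^2+K+(Kp)^{1/2}(\|\mathbf b\|+n^{1/2})\big\}=o_p(\tilde\xi_n), \tag{5}
$$
where the last step uses Condition 4 and (2).

*Both losses are close to $\tilde R_n$.* Put $B(\mathbf w)=\|\mathrm E\hat{\boldsymbol\Delta}(\mathbf w)-\boldsymbol\Delta\|$. The triangle inequality gives $|L_n^{1/2}-B|\le Z$ on $Q_n$. Minkowski's inequality then gives $|R_n^{1/2}-B|\le(\mathrm EZ^2)^{1/2}$. By (4) and (2),
$$
\sup_{Q_n}|L_n^{1/2}-R_n^{1/2}|\le Z+(\mathrm EZ^2)^{1/2}=o_p(\tilde\xi_n^{1/2}).
$$
The same bound holds for $\tilde L_n$ and $\tilde R_n$, by the same argument. Dividing by $\tilde R_n^{1/2}\ge\tilde\xi_n^{1/2}$ and using Condition 3, we obtain
$$
\sup_{Q_n}|L_n/\tilde R_n-1|\to0,\qquad \sup_{Q_n}|\tilde L_n/\tilde R_n-1|\to0. \tag{6}
$$

By (6), both $\inf L_n$ and $\inf\tilde L_n$ equal $\{1+o_p(1)\}\tilde\xi_n$. By (6) and (5),
$$
L_n(\hat{\mathbf w})=\{1+o_p(1)\}\tilde L_n(\hat{\mathbf w})=\{1+o_p(1)\}\tilde\xi_n .
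$$
This proves (1). ∎

### 3.2. Proof of Proposition 1

By Condition 1, $v_n\le\sigma^2\max_k\max(\|P_k\|_F^2,\|\tilde P_k\|_F^2)$, where $\|\cdot\|_F$ is the Frobenius norm.

Let $\mathbf x$ be the regressor vector of model $k$ at $\mathbf u_m^t$. Row $m$ of $P_k$ has squared norm
$$
\mathbf x'S_{k,t}^{-1}\mathbf x+\mathbf x'S_{k,c}^{-1}\mathbf x .
$$
For $\tilde P_k$ the formula is the same, with a Gram matrix $S$ replaced by $S-\mathbf y\mathbf y'$ when a unit with regressors $\mathbf y$ is deleted. If that unit has leverage $\mathbf y'S^{-1}\mathbf y\le1/2$, then $S-\mathbf y\mathbf y'\succeq S/2$. So deleting units of leverage at most $1/2$ at most doubles the squared norm of a row.

(a) The rank of $P_k$ is at most $p$, so $\|P_k\|_F^2\le p\|P_k\|^2$. The leverages in each arm sum to $p_k$, so at most $4p$ pairs contain a unit of leverage above $1/2$. Each corresponding row of $\tilde P_k$ has norm at most $\|\tilde P_k\|$. Thus
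$$
\|\tilde P_k\|_F^2\le2p\|P_k\|^2+4p\|\tilde P_k\|^2,
$$
and Condition 2 follows.

(b) We work on the event $\lambda_n\le1/2$, which depends only on the design and has probability tending to one. There every row of $P_k$ and $\tilde P_k$ has squared norm at most $4\lambda_n$. Hence $v_n\le4\sigma^2M\lambda_n=O_p(p)$.

Deleting a unit with regressors $\mathbf y$ and least squares residual $r$ changes its arm's prediction at $\mathbf x$ by
$$
\frac{|\mathbf x'S^{-1}\mathbf y|\,|r|}{1-\mathbf y'S^{-1}\mathbf y}\le2\lambda_n|r|,
$$
by the Sherman–Morrison formula and the Cauchy–Schwarz inequality. In each arm, the residual vector is no longer than the response vector. Adding the contributions of the two arms gives
$$
D:=\max_k\|\tilde{\boldsymbol\Delta}^k-\hat{\boldsymbol\Delta}^k\|\le2\sqrt2\,\lambda_n\|\mathbf Y\|,\qquad\text{so}\qquad \mathrm ED^2=O_p(p^2/n). \tag{7}
$$
On $Q_n$ we have $|\tilde L_n^{1/2}-L_n^{1/2}|\le D$. Minkowski's inequality, $p\le n$ and (2) then give
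$$
\sup_{Q_n}|\tilde R_n^{1/2}-R_n^{1/2}|\le(\mathrm ED^2)^{1/2}=O_p(p^{1/2})=o_p(\tilde\xi_n^{1/2}).
$$
This implies Condition 3. ∎

### 3.3. Proof of Theorem 2

Let $V$ be the column space of the $M\times p$ matrix with rows $\mathbf u_m^{t\prime}$. It has dimension at most $p$ and contains every $\hat{\boldsymbol\Delta}^k$. Hence $d\le D=O_p(pn^{-1/2})$ by (7), whose derivation used only Conditions 1 and L. Lemma 1 and (3) give
$$
\tilde L_n(\hat{\mathbf w})-\inf_{Q_n}\tilde L_n
=O_p\big\{\|\mathbf b\|^2+p+pn^{-1/2}(\|\mathbf b\|+n^{1/2})\big\}=O_p(\|\mathbf b\|^2+p).
$$
Taking square roots and using $\sup_{Q_n}|\tilde L_n^{1/2}-L_n^{1/2}|\le D=O_p(p^{1/2})$ completes the proof. ∎

## References

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *The Annals of Statistics* 46, 745–780.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

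Hansen, B. E. and J. S. Racine (2012). Jackknife model averaging. *Journal of Econometrics* 167, 38–46.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *The Annals of Statistics* 15, 958–975.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738. Springer.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Rolling, C. A. and Y. Yang (2014). Model selection for estimating treatment effects. *Journal of the Royal Statistical Society, Series B* 76, 749–769.

Shi, P., X. Zhang and W. Zhong (2023). Estimating conditional average treatment effects with heteroscedasticity by model averaging and matching. arXiv:2304.06960.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

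Wan, A. T. K., X. Zhang and G. Zou (2010). Least squares model averaging by Mallows criterion. *Journal of Econometrics* 156, 277–283.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* 5, 302–305.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* 37, 388–407.

Zhang, X., A. T. K. Wan and G. Zou (2013). Model averaging by jackknife criterion in models with dependent data. *Journal of Econometrics* 174, 82–94.

Zhao, Z., X. Zhang, G. Zou, A. T. K. Wan and G. K. F. Tso (2024). Model averaging for estimating treatment effects. *Annals of the Institute of Statistical Mathematics* 76, 73–92.
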